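# A Direct Proof for the Lifted Cover Inequalities of the SOS1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** De Farias, Kozyreff, and Zhao gave two families of lifted cover inequalities for a continuous knapsack with nonnegative coefficients, variables in $[0,1]$, and disjoint SOS1 constraints. They stated that both families are valid, and that they define facets for certain choices of the cover. Their derivation extends two earlier theorems obtained by sequential lifting. We give one short, self-contained proof of all four assertions, with no lifting. Validity follows from a pigeonhole argument, and the facet statements follow by changing at most two sets in the incidence vector of the cover. The argument also determines exactly which members of the two families define facets.

**Keywords** complementarity · special ordered set · knapsack polytope · cover inequality · facet

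## 1 Introduction

A group of variables is a *special ordered set of type 1* (SOS1) if no two of them may be nonzero simultaneously [1]. De Farias, Kozyreff, and Zhao [3] showed computationally that cuts exploiting such sets can greatly speed up branch-and-cut. Their main theoretical result, Theorems 3 and 4 of [3], supplies these cuts: two families of valid inequalities, each with a sufficient condition for defining a facet.

The derivation in [3] has three layers:

- two facet theorems for special covers, which are quoted from de Farias, Johnson, and Nemhauser [2] and were obtained there by lifting
- a proposition that transfers validity from a coordinate face to the whole polytope
- a proposition that restores the missing variables by mapping feasible points into that face.

The layers are assembled for the first family, and the proof for the second is omitted as similar.

We prove both theorems together, at full strength, and use none of these layers. The observation behind the proof is that the two families have the same hypothesis and can be written with the same few numbers. A single validity argument then handles arbitrary covers directly, and a single construction of tight points serves both families. No lifting problem is solved and no order of lifting is chosen.

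### 1.1 Notation and Assumptions

The sets are indexed by $M=\{1,\dots,m\}$, and *set $i$* consists of the variables $x_{ij}$ with $j\in N_i=\{1,\dots,n_i\}$. There are $d=\sum_{i\in M}n_i$ variables, and $e_{ij}$ denotes a unit vector of $\mathbb R^d$. We write $ax$ for $\sum_{ij}a_{ij}x_{ij}$, and $M-i$ for $M\setminus\{i\}$. Let

$$
X=\{x\in[0,1]^d:\text{ each set has at most one nonzero variable}\},
$$

$$
S=\{x\in X: ax\le b\},\qquad P=\operatorname{conv}(S).
$$

Since $S$ is a finite union of polytopes, $P$ is a polytope, the *SOS1 knapsack polytope*. We say that set $i$ *contributes* $\sum_{j\in N_i}\alpha_{ij}x_{ij}$ to a linear form $\alpha x$. For $x\in X$, this sum has at most one nonzero term.

Throughout, we require:

**Assumption 1.** $b>0$.

**Assumption 2.** $a_{i1}\ge\dots\ge a_{in_i}\ge0$ for all $i\in M$.

Both are among the assumptions of [3]. Zero coefficients and ties are allowed.

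### 1.2 Previous Work

Covers for $P$ and their sequential lifting are due to de Farias et al. [2]. So are the facet-defining cases of Theorem 1 below. The general inequalities are due to [3], whose December 2012 manuscript we follow for numbering.

Del Pia, Linderoth, and Zhu [4] restate the two theorems without proof, show that the associated separation problems are NP-complete, and give further facets based on *packs*. We know of no derivation of the two theorems other than the one through [2] and [3]. Our account of [2] relies on its abstract and on the descriptions in [3,4]; we did not have its full text.

Several of our ingredients are not new. The spanning criterion for facets is textbook material [5]. Distinguishing whether a point uses a variable with an increased coefficient is a standard way to prove validity; it is implicit in Example 1 of [3], and a similar distinction is made in [4]. Points that fill the unused capacity with one fractional variable, as in Step 3 below, appear for pack inequalities in the proofs of Theorems 5 and 6 of [4]. Our contribution is the common direct argument and the exact facet conditions that it yields.

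Section 2 contains the complete proof. Section 3, which that proof does not need, gives the exact facet conditions. Section 4 concludes.

## 2 Polyhedral Results

For an inequality $\alpha x\le b$ that is valid for $P$, let $L$ be the linear span of $\{x\in S:\alpha x=b\}$.

**Proposition 1** *The inequality is facet-defining iff $L=\mathbb R^d$. Moreover, $L$ contains every $v\in X$ with $\alpha v\ge\max\{b,av\}$.*

*Proof* $S$ contains $0$ and a small positive multiple of each $e_{ij}$, so $\dim P=d$. A facet therefore corresponds to $d$ affinely independent points of $S$ with $\alpha x=b$. As $b\ne0$, affine and linear independence coincide for such points. For the second claim, $x=(b/\alpha v)\,v$ lies in $S$ and has $\alpha x=b$. □

**Definition 1** Let $M_C\subseteq M$, and choose $r_i\in N_i$ for each $i\in M_C$. Put $w_i=a_{ir_i}$ for $i\in M_C$, and $w_i=0$ otherwise. The set $C=\{ir_i:i\in M_C\}$ is a *cover* if $\sum_{i\in M}w_i>b$. For $i\in M$, let

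$$
h_i=b-\sum_{k\in M-i}w_k,\qquad \mu_i=h_i-a_{in_i}. \qquad\square
$$

Thus $h_i$ is the capacity that the rest of the cover leaves to set $i$, and $\mu_i$ is what remains when set $i$ uses its lightest variable. For a cover,

$$
h_i+\sum_{k\in M-i}w_k=b\quad\text{and}\quad h_i<w_i\qquad\forall i\in M. \tag{1}
$$

**Theorem 1** (Theorems 3 and 4 of [3]) *Let $C$ be a cover, and let $s\in M_C$ satisfy $\mu_s>0$. Then*

$$
\sum_{i\in M_C}\Bigg(\sum_{j<r_i}w_i\,x_{ij}+\sum_{j\ge r_i}\max\{a_{ij},h_i\}\,x_{ij}\Bigg)\le b \tag{2}
$$

*and*

$$
\sum_{j\in N_s}\max\{a_{sj},h_s\}\,x_{sj}+\sum_{i\in M_C-s}\Bigg(\sum_{j\le r_i}w_i\max\Big\{1,\frac{a_{ij}}{w_i+\mu_s}\Big\}x_{ij}+\sum_{j>r_i}a_{ij}x_{ij}\Bigg)\le b \tag{3}
$$

*are valid for $P$. If $r_i=1$ for all $i\in M_C$, then (2) defines a facet. If $r_i=n_i$ for all $i\in M_C-s$, then (3) defines a facet.*

These are inequalities (23) and (25) of [3], with $s=i'$. In (25) our $r_i$ is called $t_i$, and our denominator $w_i+\mu_s$ is written out as $b-\sum_{k\in M_C\setminus\{i,s\}}w_k-a_{sn_s}$. Theorem 3 of [3] assumes that $a_{sj}<h_s$ for some $j>r_s$, and Theorem 4 assumes that $a_{sn_s}<h_s$ and $r_s<n_s$. By Assumption 2 and (1), each hypothesis is equivalent to $\mu_s>0$.

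*Proof* Let $\alpha x\le b$ be either inequality. Since $w_i\le a_{ij}$ for $j\le r_i$, the formulas show that

$$
\alpha_{ij}>a_{ij}\ \text{ only if }\ \alpha_{ij}=h_i\ \text{ and, in the case of (3), } i=s. \tag{4}
$$

**Validity.** Suppose that $x\in S$ and $\alpha x>b$. Then $\alpha x>ax$, so some nonzero variable $x_{kl}$ has $\alpha_{kl}>a_{kl}$. By (4), set $k$ contributes at most $h_k$ to $\alpha x$. By (1), some set $i\ne k$ must then contribute more than $w_i$, say $\alpha_{ij}x_{ij}>w_i$. For (2) this is impossible, because no coefficient of set $i$ exceeds $w_i$.

For (3) we have $k=s$, so $i\ne s$. Then $\alpha_{ij}x_{ij}>w_i$ forces $\alpha_{ij}=w_ia_{ij}/(w_i+\mu_s)$, and hence $a_{ij}x_{ij}>w_i+\mu_s$. By (4), set $s$ contributes at most $h_s-a_{sn_s}=\mu_s$ to $(\alpha-a)x$, and no other set contributes a positive amount. Keeping only sets $s$ and $i$,

$$
(\alpha-a)x\ \le\ \mu_s-\frac{\mu_s}{w_i+\mu_s}\,a_{ij}x_{ij}\ <\ 0, \tag{5}
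$$

a contradiction.

**Facets.** We use Proposition 1 to show that $L$ contains every $e_{ij}$. Let $u$ be the incidence vector of $C$. For $v\in X$ and $\xi\in(0,1]$, let $v[ij,\xi]\in X$ be obtained from $v$ by clearing set $i$ and then giving coordinate $ij$ the value $\xi$. Note that $\alpha$ and $a$ agree on $C$.

*Step 1: $ij\in C$.* As $\alpha u=au>b$, both $u$ and $u-\varepsilon e_{ij}$ lie in $L$ for small $\varepsilon>0$. So $e_{ij}\in L$.

*Step 2: $\alpha_{ij}=\max\{a_{ij},h_i\}$.* The vector $v=u[ij,1]$ has

$$
av=b-h_i+a_{ij},\qquad \alpha v=b-h_i+\alpha_{ij}=\max\{av,b\},
$$

so $v\in L$. Since $v-e_{ij}$ is supported on $C$, Step 1 gives $e_{ij}\in L$.

*Step 3: $i\ne s$ and $\alpha_{ij}=w_i\max\{1,a_{ij}/(w_i+\mu_s)\}$.* Step 2 applies to $sn_s$, and its vector $p=u[sn_s,1]$ has $\alpha p=b$ and $ap=b-\mu_s$. Set $i$ contributes $w_i$ to both. Let $\xi$ be the reciprocal of the maximum above, so that $\alpha_{ij}\xi=w_i$ and $a_{ij}\xi\le w_i+\mu_s$. Then $v=p[ij,\xi]$ has $\alpha v=b\ge av$, so $v\in L$. Since $v-\xi e_{ij}$ is supported on $C\cup\{sn_s\}$, we get $e_{ij}\in L$.

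Step 3 covers all sets outside $M_C$, where $\alpha_{ij}=w_i=0$. For (2) with $r_i=1$ on $M_C$, Step 2 covers all sets in $M_C$. For (3) with $r_i=n_i$ on $M_C-s$, Step 2 covers set $s$ and Step 3 covers the rest. In both cases $L=\mathbb R^d$. □

**Example 1** Consider the knapsack used in [3],

$$
(6x_{11}+x_{12})+(2x_{21}+x_{22})+(4x_{31}+3x_{32})+(8x_{41}+6x_{42}+x_{43})+(9x_{51}+4x_{52})\le13.
$$

For $C=\{22,32,43,51\}$ and $s=5$, we have $h_5=8$ and $\mu_5=4$, and (3) reads

$$
(x_{21}+x_{22})+(3x_{31}+3x_{32})+\big(\tfrac85x_{41}+\tfrac65x_{42}+x_{43}\big)+(9x_{51}+8x_{52})\le13.
$$

Step 1 handles the four variables of $C$. Step 2 handles $x_{52}$ with $p=e_{22}+e_{32}+e_{43}+e_{52}$, which is tight and leaves four units of capacity unused. Step 3 uses this room for each remaining variable. For instance, it replaces $e_{43}$ by $\frac58e_{41}$, or adds $\frac23e_{11}$. □

## 3 Exact Facet Conditions

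Steps 1–3 hold for every cover with $\mu_s>0$. The restrictions on $r_i$ served only to ensure that the steps reach every variable. We now find the weakest such restrictions.

In (3) we may take $r_s=1$, since replacing $sr_s$ by $s1$ gives a cover with the same $h_s$, the same $\mu_s$, and the same inequality (3). In part (b) below, the numbers $\mu_i$ refer to the cover after this replacement.

**Theorem 2** *Let $C$ be a cover, and let $s\in M_C$ satisfy $\mu_s>0$.*

*(a) Inequality (2) defines a facet of $P$ iff, for each $i\in M_C$ with $0<w_i<a_{i1}$, some $k\in M_C-i$ has $\mu_k\ge a_{i1}-w_i$.*

*(b) If $r_s=1$, inequality (3) defines a facet of $P$ iff $\mu_i\le0$ for all $i\in M_C-s$.*

*Proof* (a) Suppose that the condition holds. Each variable $x_{ij}$ falls into one of three cases.

- If $w_i=0$, then $\alpha_{ij}=0$, and $i\ne s$ because $w_s>h_s>0$. Step 3 applies.
- If $w_i>0$ and $a_{ij}\le w_i$, then $\alpha_{ij}=\max\{a_{ij},h_i\}$; for $j<r_i$ both sides equal $w_i$. Step 2 applies.
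- If $0<w_i<a_{ij}$, then $\alpha_{ij}=w_i$, and the condition gives $k\in M_C-i$ with $\mu_k\ge a_{ij}-w_i>0$. Since (2) does not depend on $s$, Step 3 applies with $k$ in place of $s$.

Conversely, suppose that (2) defines a facet and $0<w_i<a_{i1}$. By Proposition 1, some $x\in S$ has $\alpha x=b$ and $x_{i1}>0$. Set $i$ contributes a negative amount to $(\alpha-a)x\ge0$, so some set $k\in M_C-i$ contributes a positive amount. By (4), this amount is at most $\mu_k$, and set $k$ contributes at most $h_k$ to $\alpha x$.

Every set $q\ne k$ contributes at most $w_q$ to $\alpha x$, and hence exactly $w_q$ by (1). In particular, $x_{i1}=1$. Since $w_q>h_q$, (4) also shows that no set $q\ne k$ contributes a positive amount to $(\alpha-a)x$. Therefore

$$
0\le(\alpha-a)x\le\mu_k-(a_{i1}-w_i).
$$

(b) Steps 2 and 3 cover all variables except possibly those with $i\in M_C-s$ and $j>r_i$. If $\mu_i\le0$, these have $\alpha_{ij}=a_{ij}\ge h_i$, so Step 2 covers them too.

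Conversely, suppose that $\mu_i>0$ for some $i\in M_C-s$. Then $a_{in_i}<h_i<w_i$, so $n_i>r_i$ and $\alpha_{in_i}=a_{in_i}<h_i$. Suppose that $x\in S$ has $\alpha x=b$ and $x_{in_i}>0$. By (1), some set $k\ne i$ contributes more than $w_k$ to $\alpha x$. Here $k\ne s$, because $r_s=1$ gives $\alpha_{sj}\le w_s$ for all $j$. Estimate (5), applied to set $k$, gives $\alpha x<ax\le b$, a contradiction. So $x_{in_i}=0$ throughout $L$, and (3) does not define a facet. □

**Example 1 (Continued)** For $C=\{42,51\}$, we have $h_4=4$, $h_5=7$, and $\mu_4=\mu_5=3$. Inequality (2) is

$$
(6x_{41}+6x_{42}+4x_{43})+(9x_{51}+7x_{52})\le13.
$$

As $r_4=2$, Theorem 1 gives only its validity. It defines a facet by Theorem 2(a), since $a_{41}-w_4=2\le\mu_5$. Inequality (3) with $s=5$ differs only in that $x_{43}$ has coefficient 1. It does not define a facet, since $\mu_4>0$. □

## 4 Conclusions and Further Research

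Both families of [3] rest on the identity in (1). A point that uses an increased coefficient can violate the inequality only if another set contributes more than its cover weight. Inequality (2) rules this out. Inequality (3) allows it, but only at a loss greater than the gain $\mu_s$. The same capacity $\mu_s$ provides the tight points needed for the facet statements.

Two questions are left open here:

- whether the three families of pack inequalities of [4] admit a common proof of this kind
- whether the conditions of Theorem 2, which can be checked in linear time for a given cover, help in selecting cuts within branch-and-cut.
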